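# Min-Max Parameter Estimation with Bounded Data Uncertainties in an Optimal Number of Regularized Solves

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies the cost of computing the min-max estimate for a linear model with bounded data uncertainties. The fixed-point iteration of Sayed, Garulli and Chandrasekaran solves one regularized least-squares problem per step and converges globally, but it can be arbitrarily slow. Under the same assumptions, we give an iteration with one solve per step that reaches relative accuracy $\epsilon$ in
$$\log_2\log_2\kappa+\log_{1+\sqrt2}\log_2(1/\epsilon)+O(1)$$
steps in exact arithmetic. Here $\kappa$ bounds the condition number of the data matrix, and the $O(1)$ term is an absolute constant. In sufficiently large dimension, this count is optimal up to an *additive* constant among deterministic methods that access the normal matrix through one nonnegatively shifted solve and one product per step. With a fixed number $q$ of solves and products per shift, both statements hold with $q+\sqrt{q^2+1}$ in place of $1+\sqrt2$.

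## I. INTRODUCTION

Least-squares estimation treats the coefficient matrix of a linear model as exact. When only a bound on the error in that matrix is known, it is natural to minimize the largest residual that the bound allows. This problem was solved by Chandrasekaran, Golub, Gu and Sayed [2] and, in a closely related form, by El Ghaoui and Lebret [3]. The answer is a regularized least-squares estimate whose parameter $\hat\alpha$ is the root of a secular equation.

In [1], Sayed, Garulli and Chandrasekaran avoid the SVD by applying successive substitution to this equation. Their main result [1, Thm. 2] is convergence from every positive starting point. No rate is given, and they observe a slowdown when the uncertainty bound approaches the level at which the estimate vanishes.

Faster methods are known for related secular equations. They include Newton and higher-order iterations [4, 5] and extended Krylov methods [6]. The closest global guarantee is due to Ye [7], who combines geometric bisection with Newton's method and obtains a doubly logarithmic count for quadratics on a ball. For smooth univariate minimization, the *local* orders of Hermite interpolation with memory were found by Tamir [8] and by Barzilai and Ben-Tal [9]. The order $1+\sqrt2$ also occurs in subspace methods [10]. Limits on the local order of root finders for general functions go back to Brent, Winograd and Wolfe [11]. Such limits do not directly apply here, since secular functions form a special class and a solve returns a whole vector. The lower bounds in [12, 13] concern matrix-vector products.

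We determine the worst-case number of steps for the min-max problem up to an additive constant, for the deterministic methods described in Section II. The upper bound (Theorem 2) needs no starting guess and is uniform in the observations, the uncertainty level and the dimensions. It borrows the two-phase design of [7] and the interpolation of [8]. What makes it uniform is a computable initial bracket and a data-independent remainder estimate. The matching lower bound (Theorem 3) shows that the costs of locating and of refining the root add up, and that neither logarithmic base can be improved. We know of no earlier matching bounds of this kind for this problem or for the related secular equations.

## II. PROBLEM FORMULATION

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. All norms are Euclidean or spectral, and $\lg=\log_2$. The problem is
$$\min_x\ \max_{\|\delta A\|\le\eta,\ \|\delta b\|\le\eta_b}\|(A+\delta A)x-(b+\delta b)\|. \tag{1}$$
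We call it *regular* if $A$ has full column rank, $b$ is not in the range of $A$, and $0<\eta<\tau$, where $\tau=\|A^Tb\|/\|b\|$. This is the setting of [1, Thm. 2]. Write
$$B=A^TA,\qquad g=A^Tb,\qquad x(\alpha)=(B+\alpha I)^{-1}g .$$

Fix an integer $q\ge1$. A *method* receives $\eta$, $\|b\|$ and $g$, and learns about $B$ in steps. In one *step* it selects a shift $\alpha\ge0$ and then performs

- at most $q$ solves $v\mapsto(B+\alpha I)^{-1}v$, and
- at most $q$ products $v\mapsto Bv$.

The vectors $v$ are arbitrary and may depend on all earlier answers. All other computation is exact and is not counted. The iteration of [1] has $q=1$. Larger $q$ models the reuse of a factorization.

Throughout, $\kappa\ge8$ is an upper bound on $\sigma_{\max}(A)/\sigma_{\min}(A)$, the tolerance satisfies $0<\epsilon\le1/4$, and
$$p=q+\sqrt{q^2+1},\qquad\text{so that}\qquad p^2=2qp+1 .$$

## III. THE SECULAR EQUATION AND A BRACKET FOR ITS ROOT

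We start from the following known result.

**Theorem 1** ([2]; see [1, Thm. 1]). *For a regular problem, the equation*
$$\alpha=f(\alpha),\qquad f(\alpha)=\eta\,\frac{\|Ax(\alpha)-b\|}{\|x(\alpha)\|},$$
*has exactly one positive root $\hat\alpha$, and $\hat x=x(\hat\alpha)$ is the only solution of (1).*

Replacing $A$ by $A/\eta$ multiplies $\hat x$ by $\eta$ and $\hat\alpha$ by $\eta^{-2}$. We therefore take $\eta=1$ in the algorithm and in all proofs.

Let $w$ be the spectral measure of $AA^T$ at $b$. Thus $w$ gives each eigenvalue the squared norm of the corresponding component of $b$, and it has an atom at $0$. The SVD gives
$$\|x(\alpha)\|^2=\int\frac{\lambda\,dw}{(\lambda+\alpha)^2},\qquad
\|Ax(\alpha)-b\|^2=\int\frac{\alpha^2\,dw}{(\lambda+\alpha)^2}=\|b\|^2-g^Tx(\alpha)-\alpha\|x(\alpha)\|^2 .$$
We use two functions that can be evaluated with one solve:
$$h(\alpha)=\frac{\alpha^2}{f(\alpha)^2},\qquad
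\Phi(\alpha)=\int\frac{1+\alpha}{\lambda+\alpha}\,dw=\frac{1+\alpha}{\alpha}\bigl(\|b\|^2-g^Tx(\alpha)\bigr). \tag{2}$$
The second is a variant of the one-dimensional reduction in [3]. The identities above give
$$\Phi'(\alpha)=\|x(\alpha)\|^2\Bigl(1-\frac1{h(\alpha)}\Bigr),\qquad \Phi(\hat\alpha)=(1+\hat\alpha)^2\|\hat x\|^2 . \tag{3}$$

**Lemma 1.** *Let $X$ take finitely many values in $[0,X_{\max}]$, with mean $\bar X$ and variance $V$. Then*
$$H(t)=\frac{\mathbb E[X(1+tX)^{-2}]}{\mathbb E[(1+tX)^{-2}]}$$
*is nonincreasing for $t\ge0$. Moreover, $\bar X-H(t)\le8Vt$ if $t\bar X\le1$, and $\bar X-H(t)\ge Vt/4$ if $tX_{\max}\le1$.*

**Proof:** Put $u(X)=(1+tX)^{-2}$. Under the law reweighted by $u$, the derivative $H'(t)$ is the covariance of $X$ with the decreasing function $-2X/(1+tX)$. Hence $H'\le0$. If $X'$ is an independent copy of $X$, then
$$\bar X-H(t)=\frac{\mathbb E[(X-X')(u(X')-u(X))]}{2\,\mathbb Eu(X)} .$$
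We have $-u'\le2t$, and $-u'\ge t/4$ on $[0,X_{\max}]$ when $tX_{\max}\le1$. By Jensen's inequality, $(1+t\bar X)^{-2}\le\mathbb Eu\le1$. Both bounds follow. ■

Take $X=\lambda$ with law $w/\|b\|^2$. Its mean is $\tau^2$, its variance is $V_\infty=g^TBg/\|b\|^2-\tau^4$, and $h(\alpha)=H(1/\alpha)$. Thus $h$ is nondecreasing, and it equals $1$ only at $\hat\alpha$. One solve therefore decides on which side of $\hat\alpha$ a given shift lies.

**Remark.** We also obtain $h\le\tau^2$, which in the original scaling reads $f(\alpha)\ge(\eta/\tau)\alpha$. Started at $2\hat\alpha$, the iteration $\alpha\leftarrow f(\alpha)$ of [1] thus needs at least
$$\ln(8/5)/\ln(\tau/\eta) \tag{4}$$
steps to reach relative error $1/4$. For every fixed $A$ and $b$, this tends to infinity as $\eta\to\tau$.

Now let $x_0=B^{-1}g$ and $x_1=B^{-1}x_0$, and define
$$\xi=\frac{x_0^Tx_1}{\|x_0\|^2},\qquad V_0=\frac{\|x_1\|^2}{\|x_0\|^2}-\xi^2,\qquad \gamma=\frac{\|b\|^2-g^Tx_0}{\|x_0\|^2}>0,$$
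$$\underline\alpha=\max\Bigl\{\alpha\in(0,1/\xi]:\ \xi-8V_0\alpha+\frac{\gamma}{\alpha^2}\ge1\Bigr\},\qquad
\overline\alpha=\max\Bigl\{\tau^2,\frac{8V_\infty}{\tau^2-1}\Bigr\}.$$

**Lemma 2.** *For a regular problem, four solves and one product yield an interval that contains $\hat\alpha$ and whose endpoints have ratio at most $\kappa^2$.*

**Proof:** Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $B$. We claim that
$$\tfrac1{32}\min(\hat\alpha,\lambda_{\min})\le\underline\alpha\le\hat\alpha\le\overline\alpha\le32\max(\hat\alpha,\lambda_{\max}). \tag{5}$$
Lemma 1 gives $h(\overline\alpha)\ge\tau^2-8V_\infty/\overline\alpha\ge1$, so $\hat\alpha\le\overline\alpha$. For $a=\max(\hat\alpha,\lambda_{\max})$ it gives $\tau^2-1\ge\tau^2-h(a)\ge V_\infty/(4a)$. Since also $\tau^2\le\lambda_{\max}$, we get $\overline\alpha\le32a$.

Next take $X=1/\lambda$ under the spectral measure of $B$ at $x_0/\|x_0\|$. It has mean $\xi$ and variance $V_0$, and with the corresponding $H$,
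$$\frac1{h(\alpha)}=H(\alpha)+\frac{\gamma}{\alpha^2\,\mathbb E[(1+\alpha X)^{-2}]} .$$
Lemma 1 gives $1/h(\underline\alpha)\ge1$, so $\underline\alpha\le\hat\alpha$. For $a=\min(\hat\alpha,\lambda_{\min})\le1/\xi$ it gives
$$1\le1/h(a)\le\xi-V_0a/4+4\gamma/a^2 .$$
Hence $a/32$ belongs to the set that defines $\underline\alpha$. This proves (5).

Computing $\underline\alpha$ and $\overline\alpha$ takes two solves and one product. Two more solves compare $\hat\alpha$ with $32\underline\alpha$ and $\overline\alpha/32$. If $\hat\alpha$ lies in $[\underline\alpha,32\underline\alpha]$ or in $[\overline\alpha/32,\overline\alpha]$, we are done, since $32\le\kappa^2$. Otherwise (5) gives
$$\lambda_{\min}\le32\underline\alpha<\hat\alpha<\overline\alpha/32\le\lambda_{\max},$$
and we take $[32\underline\alpha,\overline\alpha/32]$. ■

## IV. A UNIFORMLY FAST ITERATION

Define radii $r_k=2^{-e_k}/5$, where
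$$e_1=e_2=1,\qquad e_{k+1}=2q\sum_{j=1}^ke_j-e_k\quad(k\ge2).$$
Then $e_3=4q-1\ge p$, and $e_{k+2}=2qe_{k+1}+e_k$ for $k\ge2$. Hence $r_k$ is nonincreasing and $e_k\ge p^{k-2}$.

**Bracketed Interpolation Algorithm.**

1. *Compute the interval of Lemma 2.*
2. *Bisect it at geometric midpoints until its endpoints have ratio at most $2^{1/4}$. Let $a$ be the geometric midpoint of the final interval, and put*
$$\theta=\frac a{1+a},\qquad \alpha(s)=\frac{a+\theta s}{1-\theta s},\qquad \phi(s)=\Phi(\alpha(s)).$$
3. *Set $s_1=s_2=0$ and $L=1+\lceil\log_p\lg(1/\epsilon)\rceil$. For $k=2,\dots,L$, let $P_k$ be the polynomial of degree less than $2qk$ that interpolates $\phi$ at $s_1,\dots,s_k$, each counted $2q$ times. Let $s_{k+1}$ minimize $|P_k'|$ on*
$$I_k=\{s:\ |s-s_j|\le r_j\ \text{ for all } j\le k\}.$$
4. *Return $\tilde\alpha=\alpha(s_{L+1})$ and $\tilde x=x(\tilde\alpha)$.*

Multiplicities add when nodes coincide. Each node costs one step. Indeed, $i$ steps at a shift $\alpha$ give $(B+\alpha I)^{-j}g$ for $j\le iq$. Inner products then give $g^T(B+\alpha I)^{-j}g$ for $j\le2iq$. By (2), these numbers determine $\Phi$ and its first $2iq-1$ derivatives at $\alpha$.

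**Theorem 2.** *For every regular problem with condition number at most $\kappa$, the algorithm returns*
$$|\tilde\alpha-\hat\alpha|\le\epsilon\hat\alpha,\qquad\|\tilde x-\hat x\|\le\epsilon\|\hat x\|$$
*after at most*
$$\lceil\lg\lg\kappa\rceil+\lceil\log_p\lg(1/\epsilon)\rceil+9$$
*steps. It does not need to know $\kappa$, and it uses one product with $B$ in total.*

**Proof:** The four stages take at most $4$, $\lceil\lg\lg\kappa\rceil+3$, $L$ and $1$ steps. It remains to prove the accuracy.

For $|s|\le1/10$,
$$\frac{d}{ds}\ln\alpha(s)=\frac{1-\theta}{1+(1-\theta)s}+\frac{\theta}{1-\theta s}\in\Bigl[\frac{10}{11},\frac{10}9\Bigr]. \tag{6}$$
Since $|\ln(\hat\alpha/a)|\le(\ln2)/8<1/11$, we have $\hat\alpha=\alpha(\hat s)$ with $|\hat s|\le1/10=r_1=r_2$. By (3), $\phi'(\hat s)=0$.

Substitution in (2) gives
$$\phi(s)=\int\frac{d\tilde w}{1-ts},\qquad d\tilde w=\frac{1+a}{\lambda+a}\,dw,\qquad t=\frac{\theta(\lambda-1)}{\lambda+a}\in(-1,1).$$
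Let $V=\int t^2d\tilde w$, which is positive because $w$ has an atom at $0$. On $|s|\le1/10$ we have $\phi''\ge2V/1.1^3\ge V$.

We show by induction that $|s_j-\hat s|\le r_j$ and $|s_j|\le1/10$. Suppose this holds for $j\le k$, where $k\ge2$. Then $\hat s\in I_k\subset[-1/10,1/10]$. The interpolation error is
$$\phi(s)-P_k(s)=\int\frac1{1-ts}\prod_{j=1}^k\Bigl(\frac{t(s-s_j)}{1-ts_j}\Bigr)^{2q}d\tilde w .$$
To see this, note that the right side has the required zeros. It differs from $\phi$ by a polynomial of degree less than $D=2qk$, because the product equals $1$ at $s=1/t$ when $t\ne0$.

Differentiate, and use $|t|^D\le t^2$ and $r_k\le r_j\le1$. On $I_k$ we obtain
$$|\phi'-P_k'|\le V(D+1)\Bigl(\frac{10}9\Bigr)^{D+2}\frac1{r_k}\prod_{j=1}^kr_j^{2q}
=V(D+1)\Bigl(\frac{10}9\Bigr)^{D+2}5^{2-D}\,r_{k+1}\le\frac{Vr_{k+1}}2,$$
where the last inequality holds for all $D\ge4$. Therefore
$$V|s_{k+1}-\hat s|\le|\phi'(s_{k+1})|\le|P_k'(\hat s)|+\tfrac12Vr_{k+1}\le Vr_{k+1},$$
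which completes the induction.

Since $e_{L+1}\ge\lg(1/\epsilon)$, (6) gives $|\ln(\tilde\alpha/\hat\alpha)|\le2\epsilon/9$. Thus $|\tilde\alpha-\hat\alpha|\le\epsilon\min(\tilde\alpha,\hat\alpha)$. The bound on $\tilde x$ follows from
$$\tilde x-\hat x=(\hat\alpha-\tilde\alpha)(B+\tilde\alpha I)^{-1}\hat x .\qquad ■$$

## V. OPTIMALITY OF THE NUMBER OF STEPS

Put $N^*=\lg\lg\kappa+\log_p\lg(1/\epsilon)$.

**Theorem 3.** *For each $q$ there is a constant $C_q$ with the following property. Let $m>n\ge C_qN^*$. Suppose that a deterministic method, which may know $\kappa$ and $\epsilon$, approximates $\hat\alpha$ to relative error $\epsilon$ within $N$ steps on every regular $m\times n$ problem with condition number at most $\kappa$. Then*
$$N\ge N^*-C_q .$$
*The same holds for a method that approximates $\hat x$ instead.*

We construct two problems that give the method identical answers but have different solutions. Below, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

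A *spectrum* is a finitely supported probability measure $\mu$ on $[2,2\kappa^2]$. A problem *realizes* $\mu$ if $\eta=1$, the eigenvalues of $B$ lie in $[2,2\kappa^2]$, and
$$w=\tfrac12\delta_0+\frac{\mu}{\lambda-1}.$$
Such a problem has condition number at most $\kappa$. It is regular, since $\|g\|^2-\|b\|^2=1/2$. Moreover,
$$\Phi(\alpha)=\|b\|^2+\frac1{2\alpha}-\int\frac{d\mu}{\lambda+\alpha},\qquad
\Psi(\alpha):=\alpha^2\Phi'(\alpha)=\int\frac{\alpha^2\,d\mu}{(\lambda+\alpha)^2}-\frac12, \tag{7}$$
and $1/2\le\Phi(\hat\alpha)\le\Phi(\infty)=\|b\|^2\le3/2$.

Suppose that $\mu\{a\}\ge3/4$ for some point $a$. Then $\Psi(a)<0<\Psi(5a)$. Using (3) and $\Psi'=\int2\alpha\lambda(\lambda+\alpha)^{-3}d\mu$, we get
$$\hat\alpha\in[a,5a],\qquad \frac1{8a}\le\|\hat x\|\le\frac2a,\qquad \frac1{30a}\le\Psi'\le\frac1a\ \text{ on }[a,5a]. \tag{8}$$

Let $\alpha_1,\alpha_2,\dots$ be the shifts selected by the method, and put
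$$Q_j(\lambda)=(\lambda-1)\prod_{i=1}^j(\lambda+\alpha_i)^{2q}.$$
A signed measure is *$j$-null* if it annihilates $P/Q_j$ for every polynomial $P$ of degree at most $4qj+1$. It then annihilates $1$ and $1/(\lambda-1)$, so adding it to $\mu$ preserves both the total mass and $\|b\|$.

The next lemma adapts the resisting-oracle idea of [12] to shifted solves and a changing spectrum.

**Lemma 3.** *Consider only spectra with at most $n-2qN$ atoms. Let $\mu_0$ be fixed in advance. For $1\le j\le N$, let $\mu_j$ be chosen once $\alpha_j$ is announced, with $\mu_j-\mu_{j-1}$ being $(j-1)$-null. The input and the answers can be supplied so that every spectrum $\mu$ for which $\mu-\mu_N$ is $N$-null is realized by a problem consistent with all of them.*

**Proof:** After $i$ operations, let $\mathcal R$ be the space of functions $P/Q$ with $\deg P\le i$, where $Q$ has one factor $\lambda+\alpha$ for each solve so far. During step $j$, give $\mathcal R$ the semi-inner product
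$$\langle R_1,R_2\rangle=\int R_1R_2\,\frac{\lambda}{\lambda-1}\,d\mu_j .$$
At the end of step $j$, every such integrand has the form $P/Q_j$ with $\deg P\le4qj+1$. A $j$-null change of measure therefore preserves this product.

We maintain a linear map $J:\mathcal R\to\mathbb R^n$ that preserves inner products, and a subspace $\mathcal E\perp J\mathcal R$ of dimension at most $i$. Initially $\mathcal E=\{0\}$, and we supply $g=J1$ and $\|b\|^2=\frac12+\int d\mu_0/(\lambda-1)$.

An operation asks for $\chi(B)v$, where $\chi(\lambda)$ is $\lambda$ or $1/(\lambda+\alpha_j)$. Write $v=JR+e$ with $e\perp J\mathcal R$, and adjoin $e$ to $\mathcal E$. The new space $\mathcal R$ contains the old one and $\chi R$. Extend $J$ to it isometrically, with range in $\mathcal E^\perp$. This is possible because the rank of the semi-inner product is at most $n-2qN\le\dim\mathcal E^\perp$. Answer $J(\chi R)+\chi(2)e$.

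At the end, extend $J$ to an isometry of $L^2(\frac{\lambda}{\lambda-1}\mu)$ into $\mathcal E^\perp$. Let $B$ act as multiplication by $\lambda$ on its range, and as $2I$ on the orthogonal complement. All the answers are correct for this $B$. Take
$$A=\begin{bmatrix}B^{1/2}\\0\end{bmatrix},\qquad b=\begin{bmatrix}B^{-1/2}g\\ d\end{bmatrix},\qquad\|d\|^2=\tfrac12 .$$
This problem realizes $\mu$. ■

Null measures come from residues. Let $S$ be a real rational function whose poles are simple and lie in $[2,2\kappa^2]$. Let $[S]$ be the measure that gives each pole its residue. We use the following fact:
$$\text{if $Q_j$ divides the numerator of $S$ and $S=O(\lambda^{-2qj-2})$ at infinity, then $[S]$ is $j$-null.} \tag{9}$$
Indeed, $SP/Q_j$ has no further poles and is $O(\lambda^{-2})$, so its residues sum to zero. By (7) and partial fractions, adding such an $[S]$ to $\mu$ adds $S(-\alpha)$ to $\Phi(\alpha)$.

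**Proof of Theorem 3:** We may assume that $N\le N^*$ and, by adding idle steps, that the method takes exactly $N$ steps. The construction below uses at most $N^*$ steps and at most $CN^*$ atoms, so Lemma 3 applies when $C_q$ is large. If one output is accurate for two problems, then their values of $\hat\alpha$ (respectively $\|\hat x\|$) satisfy
$$|\ln(\text{ratio})|\le\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon . \tag{10}$$

*Part 1: hiding the scale of the root.* Let $M\ge8q$ be a large integer, to be fixed in terms of $q$. Put
$$k=\Bigl\lfloor\lg\frac{\lg\kappa}{5M}\Bigr\rfloor,$$
and suppose for now that $k\ge0$. In this part, the length of $[u,v]$ means $\lg(v/u)$, and halves are taken in this sense.

We build nested intervals $W_0\supset K_0\supset W_1\supset\dots\supset W_k\supset K_k$ as follows.

- $W_0$ starts at $2$ and has length $M(10\cdot2^k-2k-6)\le2\lg\kappa$.
- $K_j$ is $W_j$ with length $M_j=M(k-j+1)$ removed from each end.
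- $W_{j+1}$ is a half of $K_j$ whose interior does not contain $\alpha_{j+1}$.

By induction, $W_{k-i}$ has length $M(10\cdot2^i-2i-6)$. All endpoints are powers of two, and $K_k$ has length $2M$.

Let $Y_j$ consist of the $4q$ smallest and the $4q$ largest powers of two in $W_j$. We call them left and right points. They are separated from $K_j$ by a factor of at least two. Attach the factor
$$\frac{\lambda-1}{\lambda-y}\ \text{ to a left point }y,\qquad\frac1{1-\lambda/y}\ \text{ to a right point }y,$$
with one modification for each $j\ge1$. If $\alpha_j\le\min W_j$, change the numerator to $\lambda+\alpha_j$ for $2q$ left points of $Y_j$. Otherwise $\alpha_j\ge\max W_j$, and we change it to $1+\lambda/\alpha_j$ for $2q$ right points of $Y_j$.

Let $T_j$ be the product of the factors attached to $Y_0\cup\dots\cup Y_j$. Its numerator is divisible by $Q_j$, and $T_j=O(\lambda^{-2qj})$. With constants independent of $j$ and $M$,
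$$c\le T_j(\lambda)\le C\ \text{ and }\ \Bigl|\frac{\lambda T_j'(\lambda)}{T_j(\lambda)}\Bigr|\le C\quad(\lambda\in\mathbb R,\ |\lambda|\in K_j),\qquad|\operatorname{Res}_yT_j|\le Cy . \tag{11}$$
For the first two bounds, note that each factor has the form $(1+\vartheta\zeta)/(1-\zeta)$ with $|\vartheta|\le1$, where $\zeta$ is $y/\lambda$ or $\lambda/y$. Each $|\zeta|$ is at most $1/2$, and their sum is at most $2$ because the points are distinct powers of two. For the third bound, the factor of $y$ has residue at most $2y$ in modulus. The factor of any other point $y'$ has modulus at most $(y+y')/|y-y'|$ at $y$. The product of these moduli is at most $\prod_{i\ge1}\bigl(\frac{1+2^{-i}}{1-2^{-i}}\bigr)^2<\infty$.

For distinct $u,v\in K_j$, define
$$\sigma^j_{u,v}=\Bigl[\frac{(u-v)\,T_j(\lambda)}{T_j(u)(\lambda-u)(\lambda-v)}\Bigr].$$
By (9), this measure is $j$-null. It has mass $1$ at $u$ and is otherwise supported on $\{v\}\cup Y_0\cup\dots\cup Y_j$. By (11), its mass at a left point $y$ has modulus at most $Cy/\min(u,v)$. At a right point the bound is $C\max(u,v)/y$. Hence
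$$|\sigma^j_{u,v}\{y\}|\le C\,2^{-(M_i+\dots+M_j)}\qquad(y\in Y_i,\ i\le j). \tag{12}$$

Put $v_j=\min K_j$ and $\omega_j=2^{j-k}/(256q)$. Let $\mu_0$ have mass $\omega_0$ at each point of $Y_0$, and the remaining mass at $v_0$. For $j<k$, set
$$\mu_{j+1}=\mu_j-\mu_j\{v_j\}\,\sigma^j_{v_j,v_{j+1}}+\omega_{j+1}\sum_{y\in Y_{j+1}}\sigma^j_{y,v_{j+1}} .$$
This moves the main atom to $v_{j+1}$ and places mass $\omega_{j+1}$ at each point of $Y_{j+1}$. Finally, for $a\in\{2v_k,2^7v_k\}$, put $z_i=a(1+1/i)$ and
$$\nu_0=\mu_k-\mu_k\{v_k\}\,\sigma^k_{v_k,a}+\sum_{i=1}^{4qN+4}2^{-i-4}\sigma^k_{z_i,a}.$$
Both choices satisfy $[a,5a]\subset K_k$.

We check inductively that these measures are spectra. Their total mass is $1$. In each update, the moduli of the coefficients sum to at most $2$. By (12), the accumulated change at $y\in Y_i$ after its creation is at most $C2^{-M_i}\le C2^{-M}2^{i-k}$. Fix $M$ so that this is at most $\omega_i/2$. The points of the sets $Y_i$ then keep positive masses, with total at most $3/32$. The points $z_i$ carry at most $1/16$. The main atom therefore always has mass at least $3/4$.

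If $N\le k$, add idle steps until there are $k$. By Lemma 3, both choices of $a$ are consistent with all the answers. By (8), their values of $\hat\alpha$ differ by a factor of at least $4$, and so do their values of $\|\hat x\|$. This contradicts (10). Hence $N>k$, and we continue with $a=2v_k$.

If the formula for $k$ gives a negative number, we skip this construction. We set $k=0$, $T_0=1$, $Y_0=\emptyset$ and $a=2$. We let $\mu_0=\nu_0$ have the masses $2^{-i-4}$ at the points $z_i$ and the remaining mass at $a$. In both cases,
$$N\ge k\ge\lg\lg\kappa-C . \tag{13}$$

*Part 2: hiding the digits of the root.* Write $\beta_j=\alpha_{k+j}$. Let $\Lambda$ be large, to be fixed in terms of $q$. Until it is fixed, the constants $C$ do not depend on it. Define $\varrho_0=1$ and
$$\varrho_l\,\varrho_{l+1}=e^{-\Lambda2^l}\prod_{j=1}^l\varrho_j^{2q}\qquad(l\ge0). \tag{14}$$
The numbers $E_l=-\ln\varrho_l$ satisfy $E_0=0$, $E_1=\Lambda$ and
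$$E_{l+2}=2qE_{l+1}+E_l+\Lambda2^l .$$
The sequence $E_l+\Lambda2^l/(4q-3)$ satisfies the homogeneous version of this recurrence. It follows that
$$E_l\le C\Lambda p^l,\qquad \varrho_l\le e^{-\Lambda2^{l-2}}\varrho_{l-1}^2\quad(l\ge1). \tag{15}$$

For $1\le l\le N-k$ we construct spectra $\nu_l$, which serve as $\mu_{k+l}$. Each has the same mass at $a$ as $\nu_0$, so its root $\rho_l$ lies in $[a,5a]$. We maintain
$$d_j:=|\rho_l-\beta_j|/a\ge\varrho_j/2\qquad(1\le j\le l). \tag{16}$$

Given $\nu_l$ with $0\le l\le N-k$, put
$$S_0(\lambda)=\frac{T_k(\lambda)}a\,\frac{\lambda-1}a\prod_{j=1}^l\Bigl(\frac{\lambda+\beta_j}{a+\beta_j}\Bigr)^{2q}\ \prod_{i=1}^{4ql+4}\frac a{\lambda-z_i},\qquad S_1(\lambda)=\frac{\lambda+\rho_l}a\,S_0(\lambda).$$
By (9), both $[S_0]$ and $[S_1]$ are $(k+l)$-null. Atom by atom, they satisfy
$$|[S_0]|,\ |[S_1]|\le e^{C2^l}\nu_0 . \tag{17}$$
To verify this, note that the poles $z_i$ are at least $a/(4ql+4)^2$ apart. The residues there are thus at most $e^{C(l+1)^2}$ in modulus, while $\nu_0\{z_i\}\ge2^{-4ql-8}$. At a left point $y$, (11) bounds the residues by $C^{l+1}y/a$. At a right point we have $y\ge4a$, and the bound is
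$$C^{l+1}(y/a)^{2ql+3-(4ql+4)}\le C^{l+1}a/y .$$
For $y\in Y_i$, the relevant ratio $y/a$ or $a/y$ is at most $C2^{-M_i}\le C\nu_0\{y\}$. This proves (17).

Let $\psi_i(\alpha)=S_i(-\alpha)$. Adding $[S_i]$ changes $\Psi(\rho_l)$ by an amount of modulus $\Delta_i=\rho_l^2|\psi_i'(\rho_l)|$. We have $|\rho_l-\beta_j|/(a+\beta_j)\ge\min(d_j,1)/7$. Together with (11), this gives
$$\Delta_1\ge a|\psi_0(\rho_l)|\ge e^{-C2^l}\prod_{j=1}^l\min(d_j,1)^{2q}, \tag{18}$$
$$\Bigl|\frac{a\psi_0'(\rho_l)}{\psi_0(\rho_l)}-\sum_{j=1}^l\frac{2qa}{\rho_l-\beta_j}\Bigr|\le C(l+1). \tag{19}$$
We claim that, for large $\Lambda$,
$$\Delta_1\ge e^{(\Lambda-C)2^l}\varrho_l\varrho_{l+1},\qquad\max(\Delta_0,\Delta_1)\ge e^{(\Lambda-C)2^l}\varrho_{l+1}. \tag{20}$$
The first bound follows from (14), (16) and (18). So does the second if $l=0$ or $d_l^{2q}\ge\varrho_l^{2q-1}$.

In the remaining case, (15) gives $d_l<\varrho_l^{1/2}\le e^{-\Lambda2^{l-3}}\varrho_{l-1}$. The term $j=l$ in (19) has modulus $2q/d_l$. The other terms and the error total at most $C(l+1)/\varrho_{l-1}$, which is at most $1/d_l$ for large $\Lambda$, uniformly in $l$. Hence $\Delta_0\ge a|\psi_0(\rho_l)|/d_l$. Now (14), (16) and (18) give the second bound in this case too.

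By (17) and (20), for large $\Lambda$ there is a multiple $\sigma$ of $[S_0]$ or $[S_1]$ that changes $\Psi(\rho_l)$ by exactly $\varrho_{l+1}$ and satisfies $|\sigma|\le2^{-l-2}\nu_0$. These bounds sum over $l$ to at most $\nu_0/2$, and $\sigma$ has no mass at $a$. Thus both $\nu_l+\sigma$ and $\nu_l-\sigma$ are spectra to which (8) applies. Their roots lie on opposite sides of $\rho_l$, at distances between $a\varrho_{l+1}$ and $30a\varrho_{l+1}$.

When $\beta_{l+1}$ is announced, let $\nu_{l+1}$ be one of the two whose root is at least $a\varrho_{l+1}$ away from it. For large $\Lambda$, (15) gives $30\sum_{i>j}\varrho_i\le\varrho_j/2$ for all $j$. Later moves of the root therefore preserve (16).

*Part 3: two indistinguishable problems.* Let $l=N-k$ and $r=\varrho_l\varrho_{l+1}$. By (17) and the first bound in (20), some multiple $\sigma$ of $[S_1]$ with $|\sigma|\le2^{-l-2}\nu_0$ changes $\Psi(\rho_l)$ by exactly $r$. By Lemma 3, both spectra $\nu_l\pm\sigma$ are realized by problems consistent with the whole run.

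Label their roots $\rho_-<\rho_l<\rho_+$. Each is at distance between $ar$ and $30ar$ from $\rho_l$. Since $a\ge2$,
$$\ln\frac{\rho_+}{\rho_-}\ge\ln\frac{1+\rho_+}{1+\rho_-}\ge\frac{2ar}{1+5a}\ge\frac r3 .$$
The two functions $\Phi$ agree at $\rho_l$, because $\psi_1(\rho_l)=0$. Between $\rho_l$ and its own root, each has derivative at most $r/a^2$ in modulus. Their minimum values, which are at least $1/2$, thus differ by at most $15r^2$. By (3), the two values of $\ln\|\hat x\|$ differ by at least $r/3-15r^2$, which is at least $r/4$ for large $\Lambda$.

Now fix $\Lambda$. For either kind of output, (10) and (15) give $12\epsilon\ge r\ge\exp(-Cp^l)$. Hence
$$N-k\ge\log_p\lg(1/\epsilon)-C .$$
Together with (13), this proves the theorem. ■

## VI. RECURSIVE ESTIMATION AND AN EXAMPLE

In the recursive setting of [1], a new row $a_t^T$ and observation $y_t$ add $a_ta_t^T$ to $B$, $y_ta_t$ to $g$, and $y_t^2$ to $\|b\|^2$. Apart from $\eta_t$, the algorithm uses no other data. Theorem 2 therefore guarantees a prescribed accuracy at every time at which the problem is regular, however the sequence $\eta_t$ varies.

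To illustrate the bounds, take $\kappa=2^{32}$ and $\epsilon=2^{-53}$. Theorem 2 gives at most 19 solves when $q=1$, for every $0<\eta<\tau$. By (4), at $\eta=0.999\tau$ the iteration of [1] needs more than 460 solves merely to reduce a relative error of $1$ to $1/4$.

These figures are proved counts in exact arithmetic, and we have not analyzed rounding errors. Theorem 3 does not cover randomized methods, negative or complex shifts, methods that carry information between time instants, or methods that work directly on the entries of $A$, such as the SVD.
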